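# Worst-case Price of Choosing Inductive Biases Before the Data: An Asymptotically Exact Formula for Finite-alphabet Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive bias complexity (Boopathy et al., 2023) scores a task by the negative log fraction of interpolating hypotheses that generalize. It is read as the number of bits that a model designer must supply. However, the score is computed after the training set is drawn, while inductive biases are chosen before. We determine what this difference costs. Suppose that the score at error $\varepsilon$ is at most $k$, and that a designer who knows the task must help a learner who knows the training set get below error $\varepsilon'>\varepsilon$. For every loss on finite label and action sets, with a known test distribution and a shared random seed, the worst-case cost is $(c+o(1))k$ bits as $k\to\infty$. We give a formula for the *price* $c$ that involves only one label at a time. Above this threshold, one scheme works for every target, hypothesis space and training set with that score. It succeeds with constant probability if the designer learns nothing about the data, and with probability $1-2^{-\Omega(k)}$ if the learner may reply with a constant number of bits. Below the threshold, there are problems on which every scheme succeeds with probability $2^{-\Omega(k)}$. For classification with any number of classes and $\varepsilon'\le 1/2$, the price is exactly $(1-\varepsilon/\varepsilon')^{-2}$. We characterize the losses whose price stays bounded as both errors shrink in a small fixed ratio; for all others it grows as $1/\varepsilon'$. For a family of episodic control problems, it is exponential in the horizon.

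## 1 Introduction

A learner that generalizes draws on two sources of information: its training data and the inductive biases built in by its designer. Sample complexity measures the first. Boopathy et al. (2023) proposed *inductive bias complexity* as a model-agnostic measure of the second. If a fraction $2^{-k}$ of the hypotheses that fit the training set also generalize, the task is said to require $k$ bits of inductive bias. They used this number to compare supervised learning, reinforcement learning (RL) and meta-learning benchmarks.

It has not been established that a designer can make do with this many bits. The obvious argument draws about $2^k$ interpolating hypotheses and has the designer name a good one. That designer must see the training set, whereas architectures and learning rules are meant to be fixed in advance. Hashing the target does not repair the argument, because the good hypotheses only approximate the target, and which ones are available depends on the data.

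In this paper, we find the exact worst-case exchange rate between inductive bias complexity and the bits a designer must supply. We assume finite label and action sets, a test distribution known to both parties, shared randomness and unlimited computation. The loss and the error levels are fixed as $k\to\infty$, and our upper bounds do not depend on the size of the input space or hypothesis space. Our contributions are:

- We give a formula for the exchange rate, or *price*, of **every** such loss (Theorem 1). With a constant number of reply bits, a single scheme attains it with high probability, whatever the hypothesis space and however the data were collected. Without replies, it does so with constant probability. Below the price, the worst-case success probability is exponentially small.
- We show that the price of classification is exactly $(1-\varepsilon/\varepsilon')^{-2}$ for $\varepsilon'\le1/2$ (Theorem 2). Allowing twice the error, about $4k$ bits are needed in the worst case, and about $5k$ suffice with high probability and no replies. If the target is drawn from the prior, independently of the training inputs, the score at error $2\varepsilon'$ is also a lower bound (Proposition 1).
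- We characterize the losses with bounded price at small error, and exhibit episodic control problems whose price is exponential in the horizon (Theorem 3). The measure can therefore rank a classification task and a control task in the wrong order.

## 2 Related Work

### 2.1 Measures of Inductive Bias

Haussler (1988) quantified inductive bias through the capacity of a model class, and Chollet (2019) defined generalization difficulty through algorithmic information. Boopathy et al. (2023) introduced the measure studied here and bounded it using a Wasserstein distance. Boopathy et al. (2024) extended it to arbitrary distributions over hypotheses and estimated it by sampling. Recent work examines whether volume explains generalization (Pakman et al., 2026) and measures the information a learner extracts from its data (Donoway et al., 2026). These works do not determine the information needed from a designer who has not seen the data.

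### 2.2 Coding with Side Information

Our problem is one of lossy compression with side information at the decoder (Wyner & Ziv, 1976). For exact recovery, hiding the side information from the encoder costs essentially nothing (Slepian & Wolf, 1973), even for individual strings (Bauwens & Zimand, 2019). For approximate recovery, Zamir (1996) bounded the cost by a constant per source symbol. Here the symbols are the inputs of the task, so such a bound is uninformative when $k$ is much smaller than the input space. Merhav & Ziv (2006) treat individual sequences with memoryless side information and finite-state codes. For classification, Hamming sketches (Kushilevitz et al., 2000) already give $O(k(1-\varepsilon/\varepsilon')^{-2})$ bits. To our knowledge, neither the sharp constant nor a characterization for general losses was known.

Our formula optimizes a conditional strong data processing constant (Ahlswede & Gács, 1976; Anantharam et al., 2013). For memoryless sources, the same two mutual informations govern distributed hypothesis testing (Ahlswede & Csiszár, 1986; Rahman & Wagner, 2012) and, without conditioning, identification in databases (Tuncel, 2009). Our lower bound builds on this line of work and uses a change of measure in the spirit of Tyagi & Watanabe (2020). The main new step is the upper bound, which shows that no instance is harder than the worst planted memoryless one. It borrows two techniques. One is the minimax conversion of a Bayesian information inequality into a prior-free algorithm (Lattimore & György, 2021). The other is correlated sampling with incremental hashing (Braverman & Rao, 2011; Li & Anantharam, 2021).

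## 3 Measuring the Information a Designer Must Supply

Section 3.1 defines the designer's problem, and Section 3.2 solves it in the worst case. Section 3.3 gives a lower bound for every prior in classification. Logarithms are in base 2, and Table 1 collects the notation.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $\mathcal Y,\mathcal A,\ell$ | Labels, actions and loss |
| $\mathcal X,p,f$ | Inputs, test distribution and target |
| $\pi,S,\rho$ | Prior, training set and distribution of interpolators |
| $\tilde I(\varepsilon)$ | Inductive bias complexity at error $\varepsilon$ |
| $B,F$ | Bits sent by the designer and by the learner |
| $c_\ell(\varepsilon,\varepsilon')$ | Price |
| $t$ | Relative slack, $1-\varepsilon/\varepsilon'$ |

### 3.1 Formally Defining the Designer's Problem

Let $\mathcal Y$ and $\mathcal A$ be finite, and let $\ell:\mathcal Y\times\mathcal A\to[0,1]$ be a loss under which every label has an action of zero loss. In classification, labels and actions are classes. In a decision problem, a label is a table of rewards and the loss is regret. Let

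$$r_{\max}=\max_{\text{laws of }Y}\ \min_{a}\mathbb E\,\ell(Y,a),$$

the error that can be guaranteed without any information. Throughout, $0\le\varepsilon<\varepsilon'\le r_{\max}$.

A task consists of a finite input set $\mathcal X$, a test distribution $p$ and a target $f:\mathcal X\to\mathcal Y$. A hypothesis $h:\mathcal X\to\mathcal A$ has error $e(h)=\mathbb E_{x\sim p}\,\ell(f(x),h(x))$. A learner may output randomized actions, which are charged their expected loss.

A hypothesis space is a prior $\pi$ over hypotheses. Given a training set $S$, let $\rho$ be $\pi$ conditioned on zero loss on $S$. The inductive bias complexity of Boopathy et al. (2023) is

$$\tilde I(\varepsilon)=-\log\rho\{h:e(h)\le\varepsilon\}.$$

Our upper bounds use only that the learner knows $\rho$. They also hold when $\rho$ is, for example, the distribution of networks produced by a training algorithm.

**Definition 1.** A *$(B,F)$-scheme* is a protocol between a designer who knows $f$ and a learner who knows $\pi$ and $S$. Both know $\mathcal X$, $p$ and a random seed independent of $(f,S)$. The designer sends at most $B$ bits and the learner sends at most $F$ reply bits. The seed and the bits exchanged so far determine who speaks next and when the exchange ends. The learner then outputs a predictor $\hat h$. The scheme is *blind* if $F=0$.

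For a given distribution of $(f,S)$, the seed can be fixed without lowering the success probability. A blind scheme is then a catalogue of $2^B$ learning algorithms, from which the designer picks one before the data arrive.

Replies can be removed in two ways. The seed can *guess* them, which gives a blind $B$-bit scheme and multiplies the success probability by at least $2^{-F}$. Alternatively, the designer can send its response to every possible string of replies, which gives a blind $2^FB$-bit scheme with the same success probability.

### 3.2 An Exact Formula for the Price

The formula concerns a single random input. Think of $Y$ as its label, $U$ as the action of a good hypothesis, and $V$ as what the learner already knows. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

**Definition 2.** A *scenario* is a random triple $(Y,U,V)$ with $Y\in\mathcal Y$, $U\in\mathcal A$ and $V$ in a standard Borel space, such that

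$$\mathbb E\,\ell(Y,U)\le\varepsilon,\qquad \mathbb E\min_a\mathbb E[\ell(Y,a)\mid V]\ge\varepsilon'.$$

A *probe* is a finite-valued random variable $Z$ generated from $Y$ alone by a channel. The *price* is

$$c_\ell(\varepsilon,\varepsilon')=\sup_{\text{scenarios}}\ \inf_{\substack{\text{probes with}\\ I(Z;U\mid V)>0}}\ \frac{I(Z;Y\mid V)}{I(Z;U\mid V)}.\tag{1}$$

The numerator is the cost of conveying the probe. The denominator is the part of that cost which helps to locate a good hypothesis. Appendix C.1 shows that every loss satisfies

$$\frac1t\ \le\ c_\ell(\varepsilon,\varepsilon')\ \le\ \frac{\ln|\mathcal Y|}{(\sqrt{\varepsilon'}-\sqrt\varepsilon)^2}.\tag{2}$$

**Theorem 1.** *Fix $\ell,\varepsilon,\varepsilon'$ as in Section 3.1, and let $c=c_\ell(\varepsilon,\varepsilon')$.*

*(a) For every $\beta>c$ there are constants $\varepsilon''<\varepsilon'$, $F$, $\alpha>0$ and $k_0$ with the following property. For all $k\ge k_0$ and all $(\mathcal X,p)$, there is a $(\beta k,F)$-scheme such that, for every $f$ and $\rho$ with $\tilde I(\varepsilon)\le k$,*

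$$\mathbb P\big(e(\hat h)\le\varepsilon''\big)\ge1-2^{-\alpha k}.$$

*The designer's strategy does not depend on the hypothesis space.*

*(b) For every $0<\beta<c$ and $0\le\varepsilon''<\varepsilon'$ there is $\alpha>0$ with the following property. For all large integers $k$, there are a pair $(\mathcal X,p)$, a finite hypothesis space, and a distribution of $(f,S)$ under which $\tilde I(\varepsilon)\le k$ always holds, such that every $(\beta k,\alpha k)$-scheme has*

$$\mathbb P\big(e(\hat h)\le\varepsilon''\big)\le2^{-\alpha k}.$$

*This holds even if both parties know the hypothesis space and the distribution.*

Appendices A and B contain the proofs. By guessing the replies, $ck$ is also the exact threshold for blind schemes to succeed with constant rather than exponentially small probability. By enumerating the replies, $O(k)$ blind bits succeed with high probability.

**Optimal inductive biases.** The scheme in (a) sends synthetic data. The designer labels random inputs, passes the labels through a noisy channel chosen for the loss, and sends a hash of the result. The learner decodes the hash and reweights its hypotheses. The good hypotheses can gain at most $k$ bits of log-weight. As long as the learner's average error remains above $\varepsilon'$, they gain about one bit or more for every $c$ bits sent. The replies only tell the designer when a batch has been decoded.

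**Hard problems.** In (b), the training set leaves $2^k$ interpolators, one of which is a random approximation of the target. The designer does not know which approximation the learner holds, so at most about a $1/c$ fraction of its bits bear on it.

### 3.3 A Lower Bound for Every Prior

Theorem 1(b) concerns the worst hypothesis space. In classification, a counting argument gives a lower bound for every hypothesis space that correctly describes the distribution of tasks.

**Proposition 1.** *Consider the zero-one loss. Let $f\sim\pi$, and let the training inputs be independent of $f$ and labeled by $f$. If a $(B,F)$-scheme reaches error at most $\varepsilon'$ with probability $\sigma$, then for every $\delta>0$,*

$$\mathbb P\big(\tilde I(2\varepsilon')\le B+\log(1/\delta)\big)\ge\sigma-\delta.$$

The proof is in Appendix C.2.

## 4 Price of Standard Learning Settings

### 4.1 Classification and Regression

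Call a loss *Euclidean* if labels and actions can be represented by vectors in some $\mathbb R^D$ with $\ell(y,a)=\|y-a\|^2$. The zero-one loss is Euclidean, using scaled one-hot vectors. So are the squared and absolute losses on finite subsets of $[0,1]$.

**Theorem 2.** *Let $\ell$ be a Euclidean loss on finite label and action sets.*

*(a) The price is at most $t^{-2}$. For the zero-one loss with at least two classes and $\varepsilon'\le1/2$, it equals $t^{-2}$.*

*(b) For every $\beta>\big(1+(1-t)^2\big)/t^2$, there is a blind $\beta k$-bit scheme that reaches error at most $\varepsilon'$ with probability $1-2^{-\Omega(k)}$ whenever $\tilde I(\varepsilon)\le k$.*

*(c) Suppose that every point in the convex hull of the labels is within distance $\delta$ of an action, where $\delta^2<\varepsilon'-\varepsilon$. Then the upper bound in (a) and the threshold in (b) can both be replaced by $(\varepsilon'-\delta^2)/(\varepsilon'-\delta^2-\varepsilon)$.*

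The proof is in Appendix C.3. By (c) and (2), the price of squared-error regression tends to $1/t$ as the grid of predictions is refined. No loss has a smaller price.

### 4.2 Tasks with Several Optimal Actions

Join two labels by an edge if some action has zero loss on both. Call $\ell$ *class-like* if, in each connected component of this graph, one action has zero loss on all the labels. Let $\ell_{\min}$ be the smallest positive value of $\ell$. A simple loss that is not class-like has three actions, with the label naming the one to avoid.

We also consider an *episodic control loss* of horizon $H$. An action is a sequence of $H$ binary moves down a tree. A label specifies which final move is rewarded at each of the $2^{H-1}$ states reachable after $H-1$ moves. The loss is one minus the reward, so $r_{\max}=1/2$.

**Theorem 3.** *In the setting of Section 3.1:*

*(a) If $\ell$ is class-like and $\varepsilon<\ell_{\min}\varepsilon'$, then $c_\ell(\varepsilon,\varepsilon')\le\big(1-\varepsilon/(\ell_{\min}\varepsilon')\big)^{-2}$.*

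*(b) If $\ell$ is not class-like, then $c_\ell(\varepsilon,\varepsilon')=\Theta(1/\varepsilon')$ for all $\varepsilon\le\varepsilon'/2$, with constants depending only on $\ell$.*

*(c) The episodic control loss has price between $2^{H-1}$ and $2^{H-1}(\sqrt{\varepsilon'}-\sqrt\varepsilon)^{-2}$.*

The proof is in Appendix C.4. The lower bounds hold even at $\varepsilon=0$. A learner may have a perfect policy among its candidates, but the designer cannot cheaply point to it without knowing which perfect policy it is.

### 4.3 Trends of the Designer's Cost

**Varying the error level.** The designer may choose the level $\varepsilon$ at which to apply Theorem 1. Suppose that a classification problem satisfies the assumptions of Proposition 1 and has $\tilde I(\varepsilon)=D\log(R/\varepsilon)$, the form of the estimate in Boopathy et al. (2023). Put $\Lambda=\log(R/\varepsilon')$, assume $\Lambda\ge2$, and take $\varepsilon=\varepsilon'/\Lambda$. For large $D$, the designer's cost lies between $D(\Lambda-1)-O(1)$ and $D(\Lambda+\log\Lambda+O(1))$. For such a problem, the score equals the cost to leading order at small error.

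**Comparing domains.** Suppose that we score tasks at error $0.05$ and want to reach error $0.1$. For large $k$, every classification problem with a fixed number of classes and score $100k$ can be solved with $501k$ blind bits. Some control problems with horizon $11$ and score at most $k$ cannot be solved with $1000k$ bits. The score ranks these two problems in the wrong order.

## 5 Discussion

Inductive bias complexity does bound the information that a designer must provide, at an exchange rate set by the loss and the two error levels. In classification and regression, the rate is a small constant once the error is allowed to double. In decision problems it can be very large, so comparisons across domains should take it into account.

The lower bound uses an adversarial data source whose training inputs lie outside the support of the test distribution. Our upper bounds also cover i.i.d. samples from the test distribution, but the sharp price for that source may be smaller. We have also not determined the sharp constant for blind schemes that must succeed with high probability. For classification with $\varepsilon'=2\varepsilon\le1/2$, it lies between $4$ and $5$. Unknown test distributions and efficient decoding remain open.

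## A Proof of Theorem 1(a)

Choose $\kappa$ with $c<1/\kappa<\beta$. By (2), $\kappa<1$. Constants in this appendix depend only on $\ell,\varepsilon,\varepsilon',\beta$.

### A.1 One Channel for All Scenarios

For a law $P$ of $(Y,U)$ and a channel $W$ from $Y$ to $Z$, define

$$d(P)=\mathbb E\,\ell(Y,U),\qquad r(P)=\min_a\mathbb E\,\ell(Y,a),\qquad g_W(P)=I(Z;U)-\kappa I(Z;Y).$$

These are continuous functions on the compact simplex of laws $P$.

**Lemma 1.** *There are constants $w,\lambda,\gamma>0$ and $\mu\ge0$, and a channel $W$ with finite output set $\mathcal Z$ and all entries at least $w$, such that for every $P$,*

$$g_W(P)+\mu(d(P)-\varepsilon)-\lambda(r(P)-\varepsilon')\ge\gamma.\tag{3}$$

*Proof.* Consider the functions $\theta g_W+\mu(d-\varepsilon)+\lambda(\varepsilon'-r)$ with $\theta,\mu,\lambda\ge0$ and $W$ any finite channel. They form a convex cone, because a channel that picks one of several channels at random and reports its choice averages their functions $g_W$.

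Suppose that this cone misses the open convex cone of strictly positive continuous functions. By the Hahn–Banach and Riesz theorems, there is a probability measure on the simplex under which every member has nonpositive integral. Draw $V$ from this measure, and draw $(Y,U)$ from the law $V$. This is a scenario in which every probe satisfies $I(Z;U\mid V)\le\kappa I(Z;Y\mid V)$. Hence $c\ge1/\kappa$, a contradiction.

Some member is therefore strictly positive. By uniform continuity, it remains so if we slightly increase $\theta$ and $\lambda$ and slightly mix $W$ with a uniform output. Divide by $\theta$ and let $\gamma$ be the minimum. ∎

### A.2 A Prior-free Learner

**Lemma 2.** *For every distribution $\nu$ on $\mathcal A$, there are a function $R:\mathcal A\times\mathcal Z\to[w,1/w]$, a distribution $Q$ on $\mathcal Z$ with entries at least $w$, and a randomized action $a$ with the following properties. For all $z$, $\sum_u\nu(u)R(u,z)\le1$. For all $(y,u)$,*

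$$\sum_zW(z|y)\Big[\log R(u,z)-\kappa\log\frac{W(z|y)}{Q(z)}\Big]+\mu(\ell(y,u)-\varepsilon)-\lambda(\ell(y,a)-\varepsilon')\ge\gamma.\tag{4}$$

*Proof.* The triples $(R,Q,a)$ satisfying the constraints other than (4) form a compact convex set. The left side of (4) is continuous and concave on it. By the minimax theorem, it suffices to find, for each law $P$, a triple satisfying (4) on average over $(y,u)\sim P$.

Let $Q$ be the law of $Z$, and let $a$ attain $r(P)$. Let $P(z|u)$ be the law of $Z$ given $U=u$, taken to be $Q$ if $u$ has probability zero. Set

$$Q_\nu(z)=\sum_u\nu(u)P(z|u),\qquad R(u,z)=P(z|u)/Q_\nu(z).$$

All these probabilities lie in $[w,1]$, so the constraints hold. Moreover,

$$\mathbb E\log R(U,Z)=I(Z;U)+\mathrm{KL}(Q\|Q_\nu)\ge I(Z;U),\qquad \mathbb E\log\frac{W(Z|Y)}{Q(Z)}=I(Z;Y).$$

Now apply (3). ∎

Suppose that the learner receives independent pairs $(x_i,z_i)$ with $x_i\sim p$ and $z_i\sim W(\cdot|f(x_i))$. It keeps weights $\rho_i$ on hypotheses, starting from $\rho_1=\rho$. For each $x$, it applies Lemma 2 to the law of $h(x)$ under the normalized weights $\rho_i$, obtaining $(R_{i,x},Q_{i,x},a_{i,x})$. It sets

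$$h_i(x)=a_{i,x},\qquad \rho_{i+1}(h)=\rho_i(h)\,R_{i,x_i}(h(x_i),z_i).$$

The total weight never increases. Let $\bar h_m$ be the uniform mixture of $h_1,\dots,h_m$.

Let $\mathcal G=\{h:e(h)\le\varepsilon\}$, so that $\rho(\mathcal G)\ge2^{-k}$, and let $\rho_{\mathcal G}$ be $\rho$ conditioned on $\mathcal G$. Define the gain and cost of step $i$ by

$$\Gamma_i=\mathbb E_{h\sim\rho_{\mathcal G}}\log R_{i,x_i}(h(x_i),z_i),\qquad C_i=\log\frac{W(z_i|f(x_i))}{Q_{i,x_i}(z_i)}.$$

Both are at most $L=\log(1/w)$ in absolute value. By Jensen's inequality,

$$\sum_{i\le m}\Gamma_i\le\log\frac{\rho_{m+1}(\mathcal G)}{\rho(\mathcal G)}\le k.$$

Apply (4) with $y=f(x)$ and $u=h(x)$, and average over $x\sim p$ and $h\sim\rho_{\mathcal G}$. This gives

$$\mathbb E[\Gamma_i-\kappa C_i\mid\text{earlier pairs}]\ge\gamma+\lambda(e(h_i)-\varepsilon').$$

Fix $\eta>0$. By Azuma's inequality and a union bound, with probability $1-2^{-\Omega(k)}$ the following holds for all $m$ up to any fixed multiple of $k$:

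$$\lambda m\big(e(\bar h_m)-\varepsilon'\big)\le(1+\eta)k-\kappa\sum_{i\le m}C_i-\gamma m.\tag{5}$$

### A.3 Sending the Examples

The examples are sent in at most $K=\lceil4/(\gamma\eta)\rceil$ blocks of length $b=\lceil\eta k\rceil$. Let $s=\lceil\eta k/K\rceil$. For large $k$, both $b$ and $Ks$ are at most $2\eta k$.

For each block, the seed supplies the inputs $x_i$. For every $\mathbf z\in\mathcal Z^b$, it also supplies an independent standard exponential variable $E_{\mathbf z}$ and an independent infinite string $T_{\mathbf z}$ of fair bits. Write $W(\mathbf z)=\prod_iW(z_i|f(x_i))$. Let $Q(\mathbf z)$ be the product of the forecasts $Q_{i,x_i}(z_i)$ that the learner would make if fed $\mathbf z$. Both are probability distributions, and the learner can compute $Q$.

The designer selects the string $\mathbf z^*$ that minimizes $E_{\mathbf z}/W(\mathbf z)$. Then $\mathbf z^*$ has law $W$, and the minimum $E^*$ is a standard exponential variable. The selected strings thus form a stream with the law assumed in A.2. We define all the events below along this stream.

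In round $j=1,2,\dots$, the designer sends the next $s$ bits of $T_{\mathbf z^*}$. The learner looks for a string $\mathbf z$ such that

$$E_{\mathbf z}\le2^{(j-1)s}Q(\mathbf z)$$

and $T_{\mathbf z}$ matches the $js$ bits received. If it finds one, it accepts that string and replies "yes", which ends the block. Otherwise it replies "no".

The expected number of strings satisfying the displayed inequality is at most $2^{(j-1)s}$. A wrong string therefore passes both tests in round $j$ with probability at most $2^{-s}$.

Let $C=\log(W(\mathbf z^*)/Q(\mathbf z^*))$, which is the sum of the costs $C_i$ in the block. Since $\mathbb E\,2^{-C}=1$ and $\mathbb E E^*=1$, we have $C\ge-s$ and $E^*\le2^s$ except with probability $2\cdot2^{-s}$. In that case $E_{\mathbf z^*}\le2^{C+s}Q(\mathbf z^*)$, so $\mathbf z^*$ passes by round $\lceil C/s+2\rceil$.

There are $O(1)$ blocks, and this bound allows $O(1)$ rounds per block. Hence, with probability $1-2^{-\Omega(k)}$, every block is decoded correctly using at most

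$$C+3s\le bL+3s\ \text{ bits}.\tag{6}$$

The scheme stops after $K$ blocks, or earlier if fewer than $bL+3s$ of its $\beta k$ bits remain at the end of a block. It aborts rather than exceed the budget, which is never necessary when (6) holds. Each reply follows $s$ designer bits, so $F\le\beta K/\eta$. The learner outputs $\bar h_m$, where $m$ is the number of examples decoded. For small $\eta$, at least one block is sent.

Assume (5) and (6), and consider the two ways of stopping.

- If all $K$ blocks were sent, then $\gamma m/2\ge2k$ and $\sum_iC_i\ge-Ks\ge-2\eta k$.
- Otherwise, $\sum_iC_i\ge\beta k-bL-3s(K+1)\ge(\beta-(2L+12)\eta)k$.

We have $\kappa\beta>1$, and $L$ does not depend on $\eta$. For small $\eta$, the right side of (5) is therefore at most $-\gamma m/2$ in both cases. Thus $e(\bar h_m)\le\varepsilon'':=\varepsilon'-\gamma/(2\lambda)$. ∎

## B Proof of Theorem 1(b)

Since $\beta<c$, there are a scenario and a number $\kappa\le1$ with $\kappa\beta<1$ such that every probe satisfies

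$$I(Z;U\mid V)\le\kappa I(Z;Y\mid V).\tag{7}$$

Put $B=\beta k$, $\delta=\varepsilon'-\varepsilon''$, $\eta=(1-\kappa\beta)/5$ and $N=\lceil8(\beta+1)/\delta^2\rceil k$. Let $(\mathbf Y,\mathbf U,\mathbf V)$ consist of $N$ independent copies of the scenario, with law $P$.

### B.1 The Learning Problem

Form a list $\mathbf L=(\mathbf U^1,\dots,\mathbf U^{2^k})$ by placing $\mathbf U$ at a uniformly random position $J$ and drawing the other entries independently from the law of $\mathbf U$ given $\mathbf V$. Given $\mathbf V$, the entries are i.i.d. and independent of $J$. Given $(\mathbf V,\mathbf L,J)$, the law of $\mathbf Y$ is $P(\cdot\mid\mathbf U^J,\mathbf V)$.

The inputs are $1,\dots,N$, on which $p$ is uniform, together with an extra input $x_\omega$ for each possible list $\omega$. Since $r_{\max}>0$, some label $y_0$ has an action $a_1$ of positive loss. Let $a_0$ have zero loss on $y_0$. The target equals $\mathbf Y$ on $1,\dots,N$ and $y_0$ elsewhere. The training set is the single example $(x_{\mathbf L},y_0)$.

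The prior is uniform over pairs $(\omega,j)$. The corresponding hypothesis equals the $j$th entry of $\omega$ on $1,\dots,N$, takes the action $a_0$ at $x_\omega$, and takes $a_1$ at the other extra inputs. Thus $\rho$ is uniform over the entries of $\mathbf L$.

It follows that $\tilde I(\varepsilon)\le k$ on the event $\frac1N\sum_i\ell(Y_i,U_i)\le\varepsilon$. For large $k$, this event has probability at least $1/3$, by the central limit theorem or trivially if the variance is zero. We obtain the hard distribution by conditioning on it. This at most triples any success probability, so we may work without the conditioning.

By guessing the replies and taking $\alpha$ small, it suffices to prove a bound of $2^{-\Omega(k)}$ for blind schemes. If a randomized predictor has error at most $\varepsilon''$, then sampling its actions gives error at most $\varepsilon_1=\varepsilon'-\delta/2$ with probability at least $\delta/2$, by Markov's inequality. Finally, we fix all the scheme's randomness.

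The message $M$ is now a function of $\mathbf Y$ with at most $2^B$ values. Let $A_m\subseteq\mathcal Y^N$ be the set on which $M=m$. The learner outputs a vector in $\mathcal A^N$ determined by $(M,\mathbf L)$, and it succeeds if this vector has error at most $\varepsilon_1$.

### B.2 The Message Says Little About the Good Hypothesis

**Lemma 3.** *Every function $M'$ of $\mathbf Y$ satisfies $I(M';\mathbf U\mid\mathbf V)\le\kappa H(M')$, where $H$ denotes entropy.*

*Proof.* By independence across coordinates,

$$I(M';U_i\mid U_{<i},\mathbf V)\le I(M';U_i\mid Y_{<i},U_{<i},\mathbf V)=I(M';U_i\mid Y_{<i},\mathbf V).$$

The equality holds because $U_{<i}$ is independent of $(M',U_i)$ given $(Y_{<i},\mathbf V)$. Now fix $Y_{<i}$ and $(V_j)_{j\ne i}$. This leaves the law of $(Y_i,U_i,V_i)$ unchanged and makes $M'$ a probe of $Y_i$. By (7), the last term is at most $\kappa I(M';Y_i\mid Y_{<i},\mathbf V)$. Summing over $i$ gives the bound $\kappa I(M';\mathbf Y\mid\mathbf V)\le\kappa H(M')$. ∎

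We need a version of this bound with an exponential tail. Choose the constant $\tau>0$ with $(1-\tau)^N=2^{-\eta k}$. Define

$$\tilde P(y|v)=(1-\tau)P(y|v)+\tau/|\mathcal Y|,$$

define $\tilde P(y|u,v)$ likewise, and extend both to vectors by taking products. For either conditioning, $P(A\mid\cdot)\le2^{\eta k}\tilde P(A\mid\cdot)$. Let

$$\imath(m,\mathbf u,\mathbf v)=\log\frac{\tilde P(A_m\mid\mathbf u,\mathbf v)}{\tilde P(A_m\mid\mathbf v)}.$$

**Lemma 4.** $\mathbb P\big(\imath(M,\mathbf U,\mathbf V)>(1-2\eta)k\big)\le2^{-\Omega(k)}$.

*Proof.* Given $\mathbf Y$, the message is fixed and the pairs $(U_i,V_i)$ are independent. Changing one pair changes $\imath$ by at most $2\log(|\mathcal Y|/\tau)$. By McDiarmid's inequality, $\imath\le\mathbb E[\imath\mid\mathbf Y]+\eta k$ except with probability $2^{-\Omega(k)}$.

It remains to bound the probability $q=2^{-D}$ of the event

$$\mathcal T=\{\mathbb E[\imath\mid\mathbf Y]>(1-3\eta)k\},$$

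which depends only on $\mathbf Y$. Assume $q>0$, and use the subscript $\mathcal T$ for quantities conditioned on this event.

Let $M'$ equal $M$ on $\mathcal T$ and a new symbol elsewhere. The chain rule and Lemma 3 give

$$q\,I_{\mathcal T}(M;\mathbf U\mid\mathbf V)\le I(M';\mathbf U\mid\mathbf V)\le\kappa H(M')\le\kappa q(B+D+2).$$

Since relative entropy is nonnegative,

$$\mathbb E_{\mathcal T}\log\tilde P(A_M\mid\mathbf U,\mathbf V)\le-H_{\mathcal T}(M\mid\mathbf U,\mathbf V).$$

Since $\mathrm{KL}(P_{\mathcal T}\|P)=D$, the chain rule for relative entropy gives

$$-\mathbb E_{\mathcal T}\log\tilde P(A_M\mid\mathbf V)\le\eta k-\mathbb E_{\mathcal T}\log P(A_M\mid\mathbf V)\le\eta k+H_{\mathcal T}(M\mid\mathbf V)+D.$$

Combining these three inequalities,

$$(1-3\eta)k<\mathbb E_{\mathcal T}\,\imath\le\kappa B+\eta k+2D+2.$$

As $\kappa B=(1-5\eta)k$, we obtain $D>\eta k/2-1$. ∎

### B.3 The List Does Not Help

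For $h\in\mathcal A^N$, let $G_h$ be the set of label vectors on which $h$ has error at most $\varepsilon_1$. Put $\sigma(\mathbf v)=\max_hP(G_h\mid\mathbf v)$. By Hoeffding's inequality, the average of $\min_a\mathbb E[\ell(Y_i,a)\mid V_i]$ over $i$ is at least $\varepsilon'-\delta/4$ except with probability $e^{-N\delta^2/8}$. For such $\mathbf v$, a second application gives $\sigma(\mathbf v)\le e^{-N\delta^2/8}$. By the choice of $N$,

$$\mathbb E\,\sigma(\mathbf V)\le2\cdot2^{-B-k}.$$

Condition on $\mathbf V=\mathbf v$, and define

$$\xi_{m,h}(\mathbf u)=P(A_m\cap G_h\mid\mathbf u,\mathbf v)\,\mathbf 1\{\imath(m,\mathbf u,\mathbf v)\le(1-2\eta)k\}.$$

The conditional probability that the learner succeeds and $\imath\le(1-2\eta)k$ is at most

$$2^{-k}\sum_m\mathbb E\max_h\sum_{j\le2^k}\xi_{m,h}(\mathbf U^j).\tag{8}$$

For fixed $m$ and $h$, the summands are i.i.d. with mean at most $\sigma(\mathbf v)$. They lie in $[0,b_m]$, where $b_m=2^{(1-\eta)k}\tilde P(A_m\mid\mathbf v)$. Any such variable satisfies $\mathbb E\,e^{\xi/b_m}\le\exp(2\,\mathbb E\xi/b_m)$. Hence

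$$\mathbb E\max_h\sum_j\xi_{m,h}(\mathbf U^j)\le b_m\ln\sum_h\mathbb E\,e^{\sum_j\xi_{m,h}(\mathbf U^j)/b_m}\le b_mN\ln|\mathcal A|+2^{k+1}\sigma(\mathbf v).$$

Since $\sum_m\tilde P(A_m\mid\mathbf v)=1$, the average of (8) over $\mathbf V$ is at most $2^{-\eta k}N\ln|\mathcal A|+4\cdot2^{-k}$. Together with Lemma 4, this proves the theorem. ∎

**Training inputs independent of the target.** For classification, the list can instead be carried by the training labels. Replace the extra inputs by $n=2^k$ rows of inputs. Given $\mathbf Y$, draw lists $\mathbf L_1,\dots,\mathbf L_n$ independently from the hard distribution, and let the target spell out $\mathbf L_i$ in binary on row $i$. The hypothesis $(\omega,j)$ spells out $\omega$ on every row. The training set is a uniformly random row.

A blind message satisfies $\frac1n\sum_iI(M;\mathbf L_i\mid\mathbf Y)\le B/n$. By Pinsker's inequality, its joint law with $\mathbf Y$ and the observed row is within $\sqrt{B/n}$ in total variation of one in which the message and the row are independent given $\mathbf Y$. The bound above applies to that law, so the success probability is still $2^{-\Omega(k)}$.

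## C Remaining Proofs

### C.1 Proof of Equation (2)

For the lower bound, let $\mu_0$ be a label distribution attaining $r_{\max}$, and put $\varphi=\varepsilon'/r_{\max}$. Let $V$ announce one of three cases.

- With probability $1-\varphi$, $Y$ is constant and $U$ is a zero-loss action.
- With probability $\varphi t$, $Y\sim\mu_0$ and $U$ is a zero-loss action for $Y$.
- With probability $\varphi(1-t)$, $Y\sim\mu_0$ and $U$ is the best constant action.

This is a scenario. For every probe, $I(Z;Y\mid V)=\varphi I_{\mu_0}(Z;Y)$ and $I(Z;U\mid V)\le\varphi t\,I_{\mu_0}(Z;Y)$.

For the upper bound, take $Z=Y$ and measure information in nats. The numerator in (1) is at most $\ln|\mathcal Y|$. Let $P$ be the law of the scenario, and let $P'$ be the law obtained by drawing $Y$ and $U$ independently given $V$. Then $\mathbb E_{P'}\ell\ge\varepsilon'$. Relative entropy dominates squared Hellinger distance, and $\ell\le1$, so

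$$I(Y;U\mid V)=\mathrm{KL}(P\|P')\ge\int\ell\,\big(\sqrt{dP}-\sqrt{dP'}\big)^2\ge(\sqrt{\varepsilon'}-\sqrt\varepsilon)^2.$$

The last step is the triangle inequality in $L^2$. ∎

### C.2 Proof of Proposition 1

Condition on $S$ and the seed. The target then has law $\rho$, and the learner's output is one of at most $2^B$ predictors. Let $G_m$ be the set of targets on which the $m$th predictor has error at most $\varepsilon'$. Any two members of $G_m$ disagree on a set of test mass at most $2\varepsilon'$.

The sets with $\rho(G_m)<\delta2^{-B}$ have total probability at most $\delta$. If the scheme succeeds and $f$ lies in none of them, then $f$ lies in a set with $\rho(G_m)\ge\delta2^{-B}$. In that case $\tilde I(2\varepsilon')\le B+\log(1/\delta)$. ∎

### C.3 Proof of Theorem 2

Treat labels and actions as vectors. For a scenario, put $m_V=\mathbb E[Y\mid V]$ and

$$G=\mathbb E\|Y-m_V\|^2,\qquad G_U=\mathbb E\big\|\mathbb E[Y\mid U,V]-m_V\big\|^2,\qquad A=\mathbb E\|U-m_V\|^2.$$

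**A weak probe.** For small $\tau>0$, let $Z$ consist of a uniform coordinate $j\le D$ and a random sign with mean $\tau Y_j$. A sign with mean $x$ has entropy $1-x^2/(2\ln2)+O(x^4)$. Writing $\theta=\tau^2/(2D\ln2)$, we obtain, uniformly over scenarios,

$$I(Z;Y\mid V)=\theta G+O(\theta^2),\qquad I(Z;U\mid V)=\theta G_U+O(\theta^2).\tag{9}$$

The infimum in (1) is therefore at most $G/G_U$ whenever $G_U>0$.

**Part (a).** We have $\mathbb E[\ell(Y,a)\mid V]=\mathbb E[\|Y-m_V\|^2\mid V]+\|a-m_V\|^2$, so $G+A\ge\varepsilon'$. Let $X=\mathbb E\langle Y-m_V,U-m_V\rangle$. Then

$$G+A-2X=\mathbb E\,\ell(Y,U)\le(1-t)\varepsilon'\le(1-t)(G+A).$$

Thus $X\ge t(G+A)/2>0$, and in particular $X\ge t\sqrt{GA}$. Conditioning on $(U,V)$ and applying Cauchy–Schwarz gives $X\le\sqrt{G_UA}$. Hence $G_U>0$ and $G_U\ge t^2G$, which proves the upper bound.

For the zero-one loss, let $V$ announce one of two cases. With probability $1-2\varepsilon'$, $Y=U$ is constant. With probability $2\varepsilon'$, $Y$ is uniform on two classes and $U$ is $Y$ flipped with probability $(1-t)/2$. This is a scenario. We use the strong data processing inequality for the binary symmetric channel (Ahlswede & Gács, 1976; Anantharam et al., 2013): if $Z-Y-U$ is a Markov chain and $U$ is the bit $Y$ flipped with probability $(1-t)/2$, then $I(Z;U)\le t^2I(Z;Y)$. It shows that the price is at least $t^{-2}$.

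**Part (b).** Suppose that every scenario has $G_U\ge g>0$. We show that every $\beta>1+\varepsilon/g$ suffices for a blind scheme.

Let $W$ be the weak probe. By (9), there is $\gamma=\theta g-O(\theta^2)>0$ such that every scenario has $I(Z;U\mid V)>\gamma$. Apply the separation argument of Lemma 1 to the cone generated by $I(Z;U)-\gamma$, $d-\varepsilon$ and $\varepsilon'-r$. It yields (3) for this $W$ and $\gamma$, with $\kappa=0$. Lemma 2 and (5) follow as before. Thus $m=\lceil(1+\eta)k/\gamma\rceil$ examples give error at most $\varepsilon'$ with probability $1-2^{-\Omega(k)}$.

Send these examples as a single block, as in A.3, with $s=\lceil\eta k\rceil$ and the forecast

$$Q(\mathbf z)=\mathbb E_{h\sim\rho}\prod_iW(z_i|h(x_i)).$$

Here $W$ is extended to action vectors by the same formula. Restricting the expectation to $\mathcal G$ and applying Jensen's inequality bounds the cost of the block:

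$$C\le k+\sum_{i\le m}\mathbb E_{h\sim\rho_{\mathcal G}}\log\frac{W(z_i|f(x_i))}{W(z_i|h(x_i))}.$$

We have $\mathrm{KL}(W(\cdot|y)\|W(\cdot|a))=\theta\ell(y,a)+O(\theta^2)$. The summands are therefore i.i.d. and bounded, with mean at most $\theta\varepsilon+O(\theta^2)$. By Hoeffding's inequality, with probability $1-2^{-\Omega(k)}$,

$$C+3s\le\big(1+\varepsilon/g+O(\theta+\eta)\big)k.$$

For small $\theta$ and $\eta$, this is at most $\lfloor\beta k\rfloor$. The designer sends the first $\lfloor\beta k\rfloor$ bits of $T_{\mathbf z^*}$ at once, and the learner runs the decoding rounds without replying.

It remains to choose $g$. Every label coincides as a vector with some action. Predicting a conditionally independent copy of $Y$ given $V$ has expected loss $2G$, so $2G\ge\varepsilon'$. By the proof of (a), we may take $g=t^2\varepsilon'/2$. Then $1+\varepsilon/g=(1+(1-t)^2)/t^2$.

**Part (c).** Some action is within $\delta$ of $m_V$, so $G\ge\varepsilon'-\delta^2$. Also,

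$$G-G_U=\mathbb E\big\|Y-\mathbb E[Y\mid U,V]\big\|^2\le\mathbb E\,\ell(Y,U)\le\varepsilon.$$

We may therefore take $g=\varepsilon'-\delta^2-\varepsilon$, and $G/G_U\le1+\varepsilon/g$. Both claims follow. ∎

### C.4 Proof of Theorem 3

**Part (a).** Let $K(y)$ be the component of $y$. The labels on which an action $a$ has zero loss lie in one component. Call it $K(a)$, choosing arbitrarily if there are no such labels. Then $\ell(y,a)\ge\ell_{\min}\mathbf 1\{K(y)\ne K(a)\}$. Since $\ell$ is class-like and at most one,

$$\min_a\mathbb E[\ell(Y,a)\mid V]\le\min_{K_0}\mathbb P(K(Y)\ne K_0\mid V).$$

Hence $(K(Y),K(U),V)$ is a scenario for the zero-one loss at levels $(\varepsilon/\ell_{\min},\varepsilon')$. A probe of $K(Y)$ is a probe of $Y$, and it satisfies $I(Z;Y\mid V)=I(Z;K(Y)\mid V)$ and $I(Z;U\mid V)\ge I(Z;K(U)\mid V)$. Apply Theorem 2(a).

**Part (b).** The upper bound follows from (2). For the lower bound, take a component of $n$ labels with no common zero-loss action, and fix a spanning tree of it. Let $r_0>0$ be the least expected loss of an action when the label is uniform on this component. Since the price is at least one, we may assume that $\varphi=\varepsilon'/r_0\le1/2$.

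With probability $\varphi$, let $V=0$, let $Y$ be uniform on the component, and let $U$ be a zero-loss action for $Y$. Otherwise, let $V$ be a uniform edge of the tree, let $Y$ be a uniform endpoint, and let $U$ be a fixed action with zero loss on both endpoints. This is a scenario for every $\varepsilon\ge0$.

Fix a probe with output laws $W_y$, and measure information in nats. Write $\mathsf h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, and let $\Sigma$ be the sum of $\mathsf h^2(W_y,W_{y'})$ over the edges of the tree. By $\mathrm{KL}\ge\mathsf h^2$ and the triangle inequality, the mutual information between $Z$ and $Y$ on an edge is at least $\mathsf h^2(W_y,W_{y'})/4$. Therefore

$$I(Z;Y\mid V)\ge\Sigma/(8n).$$

Let $\bar W$ be the average of $W_y$ over the component. Since $W_y\le n\bar W$,

$$\mathrm{KL}(W_y\|\bar W)\le\sum_z\frac{(W_y(z)-\bar W(z))^2}{\bar W(z)}\le4n\,\mathsf h^2(W_y,\bar W)\le4n^2\Sigma.$$

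The last step uses convexity of $\mathsf h^2$, followed by the triangle and Cauchy–Schwarz inequalities along paths in the tree. Unless $V=0$, the action $U$ is determined by $V$. Hence $I(Z;U\mid V)\le4n^2\varphi\Sigma$, and the price is at least $r_0/(32n^3\varepsilon')$.

**Part (c).** Let $n=2^{H-1}$, so that $\mathcal Y=\{0,1\}^n$. The upper bound follows from (2). For the lower bound, let $V$ be constant and $Y$ uniform. Let $U$ travel to an independent, uniformly random state $i\le n$ and make the rewarded move $Y_i$ there. This action has zero loss, while every fixed action has expected loss $1/2$. Since the coordinates of $Y$ are independent, every probe satisfies

$$I(Z;U)=\frac1n\sum_{i\le n}I(Z;Y_i)\le\frac1n\,I(Z;Y).$$

The price is therefore at least $n$. ∎
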